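\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\mi}{\mathrm{I}}
\newcommand{\en}{\mathrm{H}}
\newcommand{\J}{\mathrm{J}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\suc}{\mathrm{suc}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Stable Perception, Near-Optimal Communication,\\ and Information Substitutes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Kong's model of perception, agents with private signals about a target write on a shared board until no single message is worth its information cost. Such a stable perception is a local optimum of accuracy minus cost. We ask how far it can be from the global optimum over all interactive, randomized protocols. All variables are finite. When the signals are substitutes, that is, independent given the target, we show that no continuation gains more than $\epsilon$ once its cost is multiplied by $O(\log(k/\epsilon))$, where $k$ is the number of target values. The logarithm of $k$ is necessary, and the number of agents plays no role. The main tool is a distributed data processing inequality for targets of any size, with no assumption on likelihood ratios. For arbitrary signals, we show that changing the reward removes bad local optima. Given a protocol of information cost $I$ and signals of Wyner common information $K$, there is an auxiliary target for which myopic agents match the protocol's guessing probability within $\epsilon$, at entropy cost $O((I+K)^2/\epsilon^4)$. We deduce a multiparty compression theorem. We also obtain a one-agent formula, accurate to a factor $O(\log k)$, for the information cost of identifying one of $k$ distributions from distributed samples.
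\end{abstract}

\section{Introduction}

Consider a picture so faint that no single pixel says much about whether it shows a duck or a rabbit. Each pixel is watched by one agent, and speaking is costly. No agent finds it worthwhile to speak, so the perception stays undecided, although the pixels together settle the matter. This may be a failure of coordination. It may also be the right outcome, because every way of combining the pixels costs more than the answer is worth.

Kong \cite{kong} models perception in these terms. Agents write on a shared board, earn the accuracy they add, and pay a price $\beta$ per unit of information. A perception is stable when no single message is profitable. She shows that stable perceptions are local optima of an interactive form of the information bottleneck objective \cite{tpb}. This leaves a basic question: when is a stable perception nearly as good as the best conversation the agents could have had?

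For complements it can be very poor. If the target is the XOR of two fair bits, neither holder gains by speaking, yet two bits reveal the answer. For substitutes, Kong suggests informally that the objective behaves like a convex one, so that local optima are global. The literature on agreement \cite{aumann,aaronson} supports this only in part. Under substitutes, approximate consensus implies approximate accuracy \cite{ks,fnw}, but the bound of \cite{ks} on the unaggregated information grows with the number $n$ of agents. The faint picture shows that it must. For large $n$, a meaningful benchmark has to pay for its communication too.

We use such a benchmark: every interactive, randomized protocol, charged only for the information it reveals. Taken literally, the suggestion is false (Proposition~\ref{prop:tight}). It becomes true after a logarithmic change of price. Under substitutes, with $k$ possible target values, no continuation of a stable perception has net value above $\epsilon$ at price $O(\beta\log(k/\epsilon))$ (Theorem~\ref{thm:global}). The dependence on $k$ is tight, and there is none on $n$ or on the signal distributions. Consequently, under substitutes, myopic agents facing a falling price compete with every protocol at once (Theorem~\ref{thm:greedy}).

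These results follow from one inequality (Theorem~\ref{thm:main}). At a stable perception under substitutes, the squared Hellinger distance by which a conversation moves the belief is, on average, at most a universal constant times
\[
\beta\cdot(\text{cost of the conversation}+\text{unaggregated information}).
\]
The closest earlier result is the distributed data processing inequality of Braverman, Garg, Ma, Nguyen and Woodruff \cite{bgmnw}. It treats a binary target, and its constant grows with a bound on the likelihood ratio of the signals. Duchi and Rogers \cite{dr} use it coordinate by coordinate, and Xu and Raginsky \cite{xr} give other bounds for distributed estimation through contraction coefficients. Greedy information gathering was analyzed by Chen, Hassani, Karbasi and Krause \cite{chkk} for unit-cost tests that are revealed whole, with a factor that depends on the noise. Here an agent may return many times and reveal arbitrarily small, arbitrarily cheap pieces of her signal. A conversation can then create profitable messages where there were none, and the proof must show that doing so is expensive.

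We then turn to arbitrary signals. Since the inequality does not involve the size of the target, the target can be the transcript of another protocol. Signals that are independent given a latent variable $Z$ are substitutes for the pair consisting of $Z$ and that transcript. If myopic agents are rewarded for predicting this pair, they guess the original target almost as well as the protocol does. Their cost is quadratic in the protocol's cost plus $\mi(\X;Z)$, whatever the speaking order (Theorem~\ref{thm:any}). The reward depends on the protocol to be matched.

Finally, we give two further views. The first is compression: the last result turns low information cost into low communication, with no dependence on the original length. The second is statistical: the lowest price at which one agent stays silent determines, within a factor $O(\log k)$, the worst-case information cost of identifying one of $k$ distributions.

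\section{A Distributed Communication Model}

Logarithms are natural. We write $A\lesssim B$ if $A\le CB$ for a universal constant $C$, and $A\asymp B$ if also $B\lesssim A$. The letter $C$ always denotes a universal constant. Proofs are in the appendix.

\paragraph{Stimulus \& Target} We follow \cite{kong}. An information structure $\theta$ is a joint distribution of a stimulus $\X=(X_1,\dots,X_n)$ and a target $W\in\Omega$. All variables take finitely many values, and $k=|\Omega|\ge2$. Agent $i$ sees $X_i$. The signals are \emph{substitutes} if they are independent given $W$.

\paragraph{Protocols} A protocol is a finite binary tree. At each internal node $u$, an agent $i(u)$ writes a sign $\xi\in\{\pm1\}$ whose mean is a function $s_u(X_{i(u)})$ of her signal. This covers adaptive speaking orders, repeated messages, and public or private coins. We write $\Pi$ for both a protocol and its transcript.

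A history $h$ of a deterministic protocol is a hyperrectangle, so conditioning on it preserves substitutes. We write $\q_h$ for the law of $W$ given $h$. The \emph{regret} of $h$ is $\mi(\X;W|h)$. An expression such as $\mi(\Pi;W|h)$ refers to running $\Pi$ on a stimulus conditioned on $h$.

\paragraph{Accuracy \& Cost} A protocol has accuracy $v(\Pi)=\mi(\Pi;W)$ and cost $c(\Pi)=\mi(\Pi;\X)$. For a deterministic protocol, the cost is the entropy of the transcript. At price $\beta>0$ the objective is $v(\Pi)-\beta c(\Pi)$.

\begin{definition}[$\beta$-equilibrium \cite{kong}]
A history $h$ is a $\beta$-equilibrium if
\[
\mi(f(X_i);W|h)\le\beta\,\en(f(X_i)|h)
\]
for every agent $i$ and every function $f$.
\end{definition}

\paragraph{Myopic Protocols} A deterministic protocol $\Gamma$ is \emph{myopic at price $\beta$} if each message $f(X_i)$ violates this inequality at the history where it is written, and the protocol stops only at $\beta$-equilibria. The choice among profitable messages is arbitrary. A profitable message is not constant, so the process ends. Summing over messages with the chain rule gives
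\begin{equation}\label{eq:budget}
\beta\,c(\Gamma)\le v(\Gamma).
\end{equation}

\section{Impact of Substitutes}

An equilibrium rules out one deterministic message by one agent. This section shows that, under substitutes, it also limits what all agents can do together.

\subsection{Substitutes $\Rightarrow$ Stability Against Conversations}

Let $d_H^2(P,Q)=\sum_z(\sqrt{P(z)}-\sqrt{Q(z)})^2$. We measure how far a protocol moves the perception by its \emph{Hellinger information}
\[
\J(\Pi;W|h)=\E\big[d_H^2(\q_{h,\Pi},\q_h)\,\big|\,h\big].
\]
Equivalently, this is $d_H^2$ between the joint law of $(\Pi,W)$ given $h$ and the product of its marginals.

\begin{theorem}[Substitutes $\Rightarrow$ Stability Against Conversations]\label{thm:main}
If the signals are substitutes and $h$ is a $\beta$-equilibrium, then every protocol $\Pi$ satisfies
\[
\J(\Pi;W|h)\ \lesssim\ \beta\,\mi(\Pi;\X|h)+\min\Big\{\beta\,\mi(\X;W|h),\ \Pr\big[\q_h(W)<e^{-1/(32\beta)}\,\big|\,h\big]\Big\}.
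\]
\end{theorem}

In particular, the probability that a conversation shifts the perception by $d$ in total variation is $O(\beta(\text{cost}+\text{regret})/d^2)$.

\paragraph{Idea of the Proof} As in \cite{bgmnw}, we compare the real conversation with a reference conversation in which the agents can be analyzed one at a time. The obvious reference draws the signals independently from their marginals. It fails because the real conversation may rule out some target values and then ask questions that would be expensive under those values. The reference would pay for these questions, and the real conversation would not.

We therefore build the reference along the tree. Once a signal value is mostly explained by discarded target values, we freeze its likelihood. The remaining cost is then dominated by the real cost. The equilibrium condition forces the frozen values to have probability $e^{-\Omega(1/\beta)}$ for each agent. Adding these probabilities would lose a factor $n$, so we instead charge their effect to the cost of the messages actually sent.

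\subsection{Local Optimum $\Rightarrow$ Near-Global Optimum}

\begin{theorem}[Local Optimum $\Rightarrow$ Near-Global Optimum]\label{thm:global}
Suppose the signals are substitutes and $h$ is a $\beta$-equilibrium. For every protocol $\Pi$ and every $\epsilon\in(0,1/2]$,
\[
\mi(\Pi;W|h)\le C\beta\log(k/\epsilon)\,\mi(\Pi;\X|h)+\epsilon .
\]
Moreover, $\mi(\Pi;W|h)\le C\beta\log(e/q_{\min})\,\mi(\Pi;\X|h)$, where $q_{\min}$ is the least positive entry of $\q_h$.
\end{theorem}

When $\q_h$ is uniform, stopping is thus exactly optimal at price $O(\beta\log k)$. The next example shows that the logarithm is needed.

\begin{example}[Rare Alarms]\label{exa:alarm}
Let $W=(V,Y)$ be uniform on $\{0,1\}\times\{1,\dots,m\}$. There are $N$ agents of each type $y\in\{1,\dots,m\}$. If $V=1$ or $Y=y$, each agent of type $y$ independently hears an alarm with probability $a=e^{-2/\beta}$. Otherwise she hears nothing.
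\end{example}

One alarm, reported alone, is weak evidence about $Y$, because it is far more likely to be caused by $V=1$. But if the agents are polled until the first alarm, its type equals $Y$ about half of the time.

\begin{proposition}[The Logarithm Is Necessary]\label{prop:tight}
Let $\beta\le1$, $m\ge64$, and let $N$ be large. In Example~\ref{exa:alarm} the signals are substitutes and the empty history is a $\beta$-equilibrium. Yet a deterministic protocol has
\[
v(\Pi)\ge\tfrac16\log m,\qquad c(\Pi)\le\log m+3/\beta .
\]
In particular $v(\Pi)/c(\Pi)\gtrsim\min\{1,\beta\log k\}$.
\end{proposition}

\subsection{Myopic Agents Compete with Every Protocol}

Theorem~\ref{thm:global} says that myopic agents do not stop much too early. They may still spend their gains on barely profitable messages. This is avoided if the best bargains come first. A \emph{descending} protocol at price $\beta$ runs myopic protocols at prices $2^{m_0}\beta,\dots,2\beta,\beta$ in turn, where $2^{m_0}\beta\ge1$. It is itself myopic at price $\beta$.

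\begin{theorem}[Substitutes $\Rightarrow$ Myopic Agents Are Competitive]\label{thm:greedy}
Suppose the signals are substitutes and $\Gamma$ is myopic at price $\beta$. For every protocol $\Pi$ and every $\epsilon\in(0,1/2]$,
\[
v(\Gamma)\ge v(\Pi)-C\log(k/\epsilon)\,\beta c(\Pi)-\epsilon .
\]
If $\Gamma$ is descending, then with $\Lambda=C\log(k/\epsilon)\log\big(2(\log k)/\epsilon\big)$,
\[
v(\Gamma)-\beta c(\Gamma)\ \ge\ v(\Pi)-\Lambda\,\beta c(\Pi)-\epsilon .
\]
\end{theorem}

The protocol $\Gamma$ depends on neither $\Pi$ nor $\epsilon$. Different speaking orders may end in different perceptions, but all of them have these guarantees.

\section{Stuck or Not?}

We now drop the substitutes assumption. The XOR example shows that agents who are rewarded for predicting $W$ can get stuck at once. However, being substitutes is a relation between the signals and a target, and the target can be changed.

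\paragraph{Another Run as the Target} Let $Z$ be any finite variable given which the signals are independent. One always exists, namely $Z=\X$. The least possible $\mi(\X;Z)$ is Wyner's common information \cite{wyner}, which is zero for independent signals and at most $\log r$ for a mixture of $r$ product distributions.

Let $\Pi_0$ be a run of a protocol $\Pi$ on $\X$ with fresh coins. The probability of a transcript given the stimulus is a product over agents. Hence the signals are substitutes for $(Z,\Pi_0)$. The run $\Pi_0$ serves only to define the reward and is never written on the board.

Write $\suc(\Pi)$ for the highest probability of guessing the original target $W$ from the transcript of $\Pi$.

\begin{theorem}[Cheap Protocol $\Rightarrow$ A Reward Without Traps]\label{thm:any}
Let $\theta$ be any information structure, $\Pi$ any protocol, and $Z$ as above. Suppose $\kappa=c(\Pi)+\mi(\X;Z)>0$, and let $\epsilon\in(0,1)$. Every protocol $\Gamma$ that is myopic for the target $(Z,\Pi_0)$ at price $\beta=\epsilon^4/(C\kappa)$ satisfies
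\[
\suc(\Gamma)\ge\suc(\Pi)-\epsilon,\qquad c(\Gamma)\le C\kappa^2/\epsilon^4 .
\]
\end{theorem}

The reason is that, at equilibrium, Theorem~\ref{thm:main} makes a second run of $\Pi$ nearly independent of $\Pi_0$. Two runs can be nearly independent only if the law of their guess hardly depends on the stimulus. The board then already determines that law. This argument is in the spirit of the heavy-query learner of Barak and Mahmoody \cite{bm}. A related quadratic bound, in terms of the partition bound for two parties with independent inputs, is due to Harsha, Jain and Radhakrishnan \cite{hjr}.

\section{Two Further Views}

\subsection{A Compression View}

\begin{corollary}[Low Information $\Rightarrow$ Low Communication]\label{cor:compress}
In the setting of Theorem~\ref{thm:any}, there is a deterministic protocol that always writes $O(n\kappa^2/\epsilon^5)$ bits and guesses $W$ with probability at least $\suc(\Pi)-2\epsilon$.
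\end{corollary}

Taking $W=f(\X)$ gives a compression theorem for computing any function. For general input distributions, the schemes of \cite{bbcr,bk} for two parties and of \cite{kos} for many parties lose factors that grow with the length of the original protocol. Kol \cite{kol} and Sherstov \cite{sherstov} remove this dependence for two parties with independent inputs. In that case Sherstov's bound, nearly linear in $c(\Pi)$, is better than ours. Those schemes also simulate the whole protocol, whereas we preserve only its guessing probability. Corollary~\ref{cor:compress} removes the dependence on length for any number of parties and for correlated inputs of bounded common information. The factor $n$ appears only when entropy is converted into bits.

\subsection{A Statistical View}

Let $\{P_\omega\}_{\omega\in\Omega}$ be $k$ distinct distributions on a finite set. Each agent receives an independent sample from $P_W$, and any finite number of agents may be used. Define
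\[
\mathrm{Cost}=\sup_{p}\ \inf\{c(\Pi):\suc(\Pi)\ge3/4\},
\]
where $p$ ranges over priors for $W$. For a single sample $X$, define
\[
\beta(p)=\max_{f:\,\en(f(X))>0}\frac{\mi(f(X);W)}{\en(f(X))},\qquad
\beta^*=\inf\{\beta(p):\max_\omega p(\omega)\le1/2\}.
\]

\begin{corollary}[One Agent Determines the Cost]\label{cor:stat}
For every such family,
\[
\frac1{\beta^*}\ \lesssim\ \mathrm{Cost}\ \lesssim\ \frac{\log k}{\beta^*}.
\]
The upper bound is attained by deterministic protocols in which each agent speaks at most once.
\end{corollary}

So, for this task and this cost, choosing a hard prior and examining one message of one agent always gives a lower bound within $O(\log k)$ of the truth.

\section{Conclusion and Discussion}

Under substitutes, a stable perception may leave much information unaggregated, but only when aggregating it is expensive for every protocol. The gap between local and global optimality is a logarithm of the number of interpretations. For other signals, bad local optima can be removed by changing what the agents are paid to predict, at a cost that depends on their common information.

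Three questions remain. We do not know whether the second logarithm in Theorem~\ref{thm:greedy} or the square in Theorem~\ref{thm:any} is necessary. We do not know whether, for two agents, common information can be replaced by the smaller quantity $\mi(X_1;X_2)$. Finally, our bounds concern communication and not running time. Bedaywi, Emmons, Haghtalab and Russell \cite{behr} show that finding short optimal protocols is hard in general. It would be useful to know when profitable messages can be found quickly.

\appendix

\section{Basic Inequalities}\label{app:basic}

For $y\ge0$, $a>0$ and real $t$, put
\[
\ell(y)=y\log y-y+1,\qquad \ell_a(y)=a\,\ell(y/a),\qquad \Phi(t)=|t|\log(1+|t|).
\]
We use the following elementary facts.
\begin{itemize}
\item $\Phi$ is convex, $\min\{t^2,|t|\}\lesssim\Phi(t)\le t^2$, and $\Phi(s+t)\lesssim\Phi(s)+\Phi(t)$.
\item $\ell(y)\asymp\Phi(y-1)$, $\ell(y)\le(y-1)^2$, and $\ell(y)\lesssim\log(e+y)(\sqrt y-1)^2$.
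\item $\ell_a(y)$ is jointly convex and homogeneous of degree one, and $\ell_a(y)\ge(y-a)^2/(2\max\{y,a\})$.
\item The KL divergence of Bernoulli$(y)$ from Bernoulli$(a)$ is $\ell_a(y)+\ell_{1-a}(1-y)$. The entropy of Bernoulli$(a)$ is at most $a\log(e/a)$.
\item $d_H$ is a metric. Its square is jointly convex, obeys data processing, and satisfies $D_{TV}^2\le d_H^2\le\min\{2,D_{KL}\}$.
\end{itemize}

\section{One Agent}

We need two consequences of the equilibrium condition. The first is a strong data processing inequality in the sense of \cite{ag}. We pass from sets to functions through level sets, a standard device used for example in \cite{bl}.

\begin{lemma}\label{lem:one}
Let $X$ have law $\mu$, and suppose $\mi(\one_A(X);W)\le\beta\,\en(\one_A(X))$ for all sets $A$. Write $Tg(\omega)=\E[g(X)|W=\omega]$.
\begin{enumerate}
\item[(i)] If $r\ge0$ and $\E r(X)=1$, then $\E\,\Phi(Tr(W)-1)\lesssim\beta\,\E\,\ell(r(X))$.
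\item[(ii)] If $\Pr[W\in B]\ge3/4$, then $\mu\{x:\Pr[W\in B|X=x]<1/2\}\le e^{1-1/(8\beta)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (ii), let $A$ be the set in question and suppose $a=\mu(A)>0$. Conditioning on $A$ moves the law of $W$ by at least $1/4$ in total variation. By Pinsker's inequality, $a/8\le\mi(\one_A;W)\le\beta a\log(e/a)$, which is the claim. We prove (i) in three steps. Put $T_0g=Tg-\E g$.

\emph{Sets.} For a set $A$ of measure $a>0$, let $y=T\one_A$. The hypothesis gives
\begin{equation}\label{eq:set}
\E\,\ell_a(y)\le\beta a\log(e/a).
\end{equation}
Split $y-a=c+z$, where $c=(y-a)\one[y>e^2\sqrt a]\in[0,1]$. Where $y>e^2\sqrt a$ we have $\ell_a(y)\ge\frac y2\log(e/a)$. Elsewhere $\ell_a(y)\ge(y-a)^2/(2e^2\sqrt a)$. Therefore
\begin{equation}\label{eq:split}
\E c\le2\beta a,\qquad \|z\|_2\lesssim\sqrt{\beta a^{3/2}\log(e/a)}\lesssim\sqrt\beta\,a^{2/3}.
\end{equation}

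\emph{Second moments.} Let $g\ge0$ and $\sigma^2=\E g^2$. Attach $a_t,y_t,c_t,z_t$ to the set $\{g>t\}$, taking them to be zero if it is null. Then $T_0g=\int_0^\infty(c_t+z_t)\,dt$. The sets are nested and $a_t\le\min\{1,\sigma^2/t^2\}$, so
\[
\Big\|\int c_t\,dt\Big\|_2^2\le2\beta\iint\min\{a_s,a_t\}\,ds\,dt=2\beta\sigma^2,\qquad
\Big\|\int z_t\,dt\Big\|_2\lesssim\sqrt\beta\int a_t^{2/3}dt\le4\sqrt\beta\,\sigma .
\]
Hence $\E\Phi(T_0g)\le\|T_0g\|_2^2\lesssim\beta\E g^2$.

Now write $r-1=g_+-g_-+(r-2)_+$, with $g_-=(1-r)_+$ and $g_+=\min\{(r-1)_+,1\}$. Since $g_\pm^2\lesssim\ell(r)$, only the last term remains.

\emph{The tail.} Attach $a_t,y_t,c_t,z_t$ to $\{r>t\}$. Then $T_0(r-2)_+=\int_2^\infty(y_t-a_t)\,dt$, and
\[
R:=\int_2^\infty a_t\log t\,dt\le\E\Phi(r-1)\lesssim\E\ell(r).
\]
Let $F=\{t\ge2:a_t\ge t^{-6}\}$, $Y=\int_Fy_t\,dt$ and $\alpha=\int_Fa_t\,dt\le1$. If $\alpha>0$, then
\[
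\Phi(Y-\alpha)\le\alpha\,\Phi\big((Y-\alpha)/\alpha\big)\lesssim\ell_\alpha(Y)\le\int_F\ell_{a_t}(y_t)\,dt .
\]
By \eqref{eq:set}, the expectation is $\lesssim\beta R$.

Let $F'=[2,\infty)\setminus F$. Since $0\le c_t\le1$ and $\Phi'$ is increasing, $\Phi(\int_{F'}c_t\,dt)\le\int_{F'}\Phi'(t)c_t\,dt$. As $\Phi'(t)\lesssim\log t$ for $t\ge2$, the expectation is $\lesssim\beta R$ by \eqref{eq:split}. Finally $a_t^{1/3}\le t^{-2}$ on $F'$, so Cauchy--Schwarz gives
\[
\E\Phi\Big(\int_{F'}z_t\,dt\Big)\lesssim\beta\Big(\int_{F'}a_t^{2/3}dt\Big)^2\le\beta\int_{F'}a_t\,dt\int_{F'}a_t^{1/3}dt\lesssim\beta R .
\]
Adding the pieces proves (i).
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

Condition on $h$, omit it from the notation, and discard values of probability zero. Let $p$ be the law of $W$, let $\mu_i$ be the law of $X_i$, and let $P_{i,\omega}$ be the law of $X_i$ given $W=\omega$. Put $I=\mi(\Pi;\X)$ and $M=1/(32\beta)$.

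Since $\J(\Pi;W)\le\mi(\Pi;W)\le I$, we may assume that $\beta$ is below a small universal constant. In particular $M\ge5$.

\paragraph{Step 1: Exceptional Signals} Call $x$ \emph{exceptional} for $(i,\omega)$ if $P_{i,\omega}(x)>e^M\mu_i(x)$. Put
\[
e_\omega=\sum_iP_{i,\omega}\{x\text{ exceptional for }(i,\omega)\},\qquad \eta=\E\min\{1,e_W\}.
\]
We will prove
\begin{equation}\label{eq:goal}
\J(\Pi;W)\lesssim\beta I+\eta .
\end{equation}
This suffices, by two bounds on $\eta$. First, $P_{i,\omega}\le\mu_i/p(\omega)$, so $e_\omega=0$ when $p(\omega)\ge e^{-M}$. Thus $\eta\le\Pr[p(W)<e^{-M}]$.

Second, fix $\omega$ with $e_\omega>0$. Choose a set of agents whose terms in $e_\omega$ add up to some $t\in[\min\{1,e_\omega\},2]$. Consider the event that one of them has an exceptional signal. Given $W=\omega$, it has probability $a\ge1-e^{-t}\ge t/3$, by conditional independence. Unconditionally it has probability at most $e^{-M}t\le3e^{-M}a$. By data processing, the KL divergence of the law of $\X$ given $\omega$ from the law of $\X$ is at least $a(M-\log3-1)\gtrsim M\min\{1,e_\omega\}$. Averaging over $\omega$ gives $\eta\lesssim\beta\,\mi(\X;W)$.

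Since $\J\le2$, in proving \eqref{eq:goal} we may assume $\eta\le1/8$.

\paragraph{Step 2: Small Messages} As in \cite{bbcr}, we may assume $|s_u|\le1/100$ at all nodes. To see this, let the speaker draw her sign $\xi$ privately and write $N$ independent signs of mean $\xi/100$, with $N$ odd. The protocol continues from their majority. Given all drawn signs and majorities, the new transcript is independent of $\X$. These drawn signs and majorities range over a fixed finite set, and they coincide with probability tending to one as $N\to\infty$. By continuity and data processing, the new cost is at most $I+o(1)$ and the new Hellinger information is at least $\J(\Pi;W)-o(1)$.

If $|s|,|b|\le1/100$ and $\xi$ has mean $b$, then $\rho=(1+\xi s)/(1+\xi b)$ satisfies
\begin{equation}\label{eq:step}
0.98\le\rho\le1.03,\qquad\E\rho=1,\qquad(\rho-1)^2\asymp(s-b)^2,\qquad\E\rho\log\rho\asymp(s-b)^2 .
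\end{equation}
Also $\E\ell(r\rho)-\ell(r)=r\,\E\rho\log\rho$ for every $r>0$.

\paragraph{Step 3: The Reference Conversation} We define, from the root down, a mean $b_u$ at each internal node and positive functions $r_i^u,\tilde r_i^u$ of agent $i$'s signal. Both functions equal $1$ at the root. Write
\[
y_i^u(\omega)=\sum_xP_{i,\omega}(x)r_i^u(x),\qquad
\tilde y_i^u(\omega)=\sum_xP_{i,\omega}(x)\tilde r_i^u(x),\qquad
L^u(\omega)=\prod_iy_i^u(\omega).
\]
\begin{itemize}
\item A value $\omega$ is \emph{intact} at $u$ if $e_\omega\le1$, and $L(\omega)$ and all $y_i(\omega)$ lie in $[1/2,2]$ at $u$ and at every ancestor of $u$.
\item The set $\mathcal A_u$ of \emph{active} values is the set of intact values if that set has $p$-mass at least $3/4$. Otherwise $\mathcal A_u$ is empty.
\item A signal value $x$ of agent $i$ is \emph{good} at $u$ if
\begin{equation}\label{eq:good}
\mu_i(x)\le2\sum_{\omega\in\mathcal A_u}p(\omega)P_{i,\omega}(x).
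\end{equation}
\end{itemize}
The intact, active and good sets can only shrink along a path.

Let $i=i(u)$. Define $b_u$ as the average of $s_u(x)$ over good $x$, with weights $\mu_i(x)\tilde r_i^u(x)$. If no $x$ is good, put $b_u=0$. On passing to the child $\xi$, multiply $r_i(x)$ by $(1+\xi s_u(x))/(1+\xi b_u)$ for every $x$. Multiply $\tilde r_i(x)$ by the same factor for good $x$ only. The other agents' functions do not change.

Let $Q$ be the law of the path whose sign at each node $u$ has mean $b_u$. The construction has four properties.
\begin{itemize}
\item Each $r_i(x)$ is a $Q$-martingale, and $\tilde r_i(x)$ is this martingale stopped at the first node where $x$ is not good.
\item $\sum_x\mu_i(x)\tilde r_i^u(x)=1$ at every node, by the choice of $b_u$.
\item By conditional independence, the real protocol reaches $u$ with probability $Q(u)L^u(\omega)$ given $W=\omega$. Given $\omega$ and $u$, the signal $X_i$ has law $P_{i,\omega}r_i^u/y_i^u(\omega)$.
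\item Let $b_{u,\omega}$ be the mean of $s_u$ under this last law. At $u$, both $y_{i(u)}(\omega)$ and $L(\omega)$ are multiplied by $(1+\xi b_{u,\omega})/(1+\xi b_u)$.
\end{itemize}

Let $\tau_\omega$ be the first node of the path at which $\omega$ is not active, or the leaf if there is none. Define
\[
S_\omega=\E_Q\sum_{u<\tau_\omega}\sum_xP_{i(u),\omega}(x)\,r_{i(u)}^u(x)\,(s_u(x)-b_u)^2,\qquad
G_\omega=\sum_i\E_Q\big(y_i^{\tau_\omega}(\omega)-1\big)^2 .
\]
Let $S$ and $G$ be their averages under $p$. Before $\tau_\omega$, the numbers $y_i(\omega)$ and $L(\omega)$ lie in $[1/2,2]$. At $\tau_\omega$ they are at most $3$. Orthogonality of martingale increments and \eqref{eq:step} give
\begin{equation}\label{eq:G}
G_\omega\asymp\E_Q\sum_{u<\tau_\omega}(b_{u,\omega}-b_u)^2\asymp\E_Q\big(L^{\tau_\omega}(\omega)-1\big)^2 .
\end{equation}

\paragraph{Step 4: $S\lesssim I+G$} The inner sum in $S_\omega$ equals
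\[
y_{i(u)}^u(\omega)\Big(\mathrm{Var}\big[s_u(X_{i(u)})\,\big|\,u,\omega\big]+(b_{u,\omega}-b_u)^2\Big).
\]
By the chain rule and \eqref{eq:step},
\[
\mi(\Pi;\X|W=\omega)\asymp\sum_uQ(u)L^u(\omega)\,\mathrm{Var}\big[s_u(X_{i(u)})\,\big|\,u,\omega\big].
\]
Before $\tau_\omega$ we have $y_{i(u)}^u(\omega)\le2\le4L^u(\omega)$. So $S_\omega\lesssim\mi(\Pi;\X|W=\omega)+G_\omega$. Now average, and use $\mi(\Pi;\X|W)\le I$.

\paragraph{Step 5: The Frozen Likelihoods} Let $\pi$ denote the leaf. By \eqref{eq:step}, and then by \eqref{eq:good},
\[
\sum_i\E_Q\sum_x\mu_i(x)\,\ell(\tilde r_i^\pi(x))
\lesssim\E_Q\sum_{u<\pi}\ \sum_{x\text{ good at }u}\mu_{i(u)}(x)\,r_{i(u)}^u(x)\,(s_u(x)-b_u)^2\le2S .
\]
Apply Lemma~\ref{lem:one}(i) to each $\tilde r_i^\pi$. For fixed $\omega$, the process $\Phi(\tilde y_i(\omega)-1)$ is a $Q$-submartingale, so its expectation at $\tau_\omega$ is at most its expectation at the leaf. Hence
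\begin{equation}\label{eq:tilde}
\sum_\omega p(\omega)\sum_i\E_Q\,\Phi\big(\tilde y_i^{\tau_\omega}(\omega)-1\big)\lesssim\beta S .
\end{equation}

\paragraph{Step 6: The Effect of Freezing} Fix $\omega$ active at the root, and write $\tau=\tau_\omega$. For an agent $i$ and a value $x$, define two stopping times, each infinite if it never occurs. Let $\sigma$ be the first node where $x$ is not good. Let $\zeta$ be the root if $x$ is exceptional for $(i,\omega)$, and otherwise the first node where $r_i(x)>e^M$. Put $\nu=\min\{\max\{\sigma,\zeta\},\tau\}$. These times depend on $(i,x)$. Then $y_i^\tau(\omega)-\tilde y_i^\tau(\omega)=d_i+d_i'$, where
\[
d_i=\sum_xP_{i,\omega}(x)\big(r_i^{\nu}(x)-r_i^{\min\{\sigma,\tau\}}(x)\big),\qquad
d_i'=\sum_xP_{i,\omega}(x)\big(r_i^{\tau}(x)-r_i^{\nu}(x)\big).
\]

The variable $d_i$ is a sum of martingale increments over nodes $u<\tau$ with $i(u)=i$. The increment at $u$ involves only the set $B_u$ of those $x$ with $\sigma\le u<\zeta$. By Cauchy--Schwarz, its square is at most a constant times
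\[
\Big(\sum_{x\in B_u}P_{i,\omega}(x)r_i^u(x)\Big)\Big(\sum_xP_{i,\omega}(x)r_i^u(x)(s_u(x)-b_u)^2\Big).
\]
Each $x\in B_u$ is neither good nor exceptional, and has $r_i^u(x)\le e^M$. Also $p(\mathcal A_u)\ge3/4$, because $\omega\in\mathcal A_u$. By Lemma~\ref{lem:one}(ii), the first factor is at most $e^{2M}e^{1-1/(8\beta)}=e^{1-1/(16\beta)}\lesssim\beta$. Therefore
\begin{equation}\label{eq:d}
\sum_i\E_Q\,d_i^2\lesssim\beta S_\omega .
\end{equation}

The difference $r_i^\tau(x)-r_i^\nu(x)$ vanishes unless $\zeta<\tau$, and in that case $\zeta\le\nu\le\tau$. By optional stopping,
\[
\E_Q\big|r_i^\tau(x)-r_i^\nu(x)\big|\le2\,\E_Q\big[r_i^\zeta(x);\ \zeta<\tau\big].
\]
For exceptional $x$ this is at most $2$. For other $x$ we have $r_i^\zeta(x)\le\ell(r_i^\zeta(x))/(M-1)$, and $\ell(r_i(x))$ is a nonnegative submartingale. The bound is then at most $2\,\E_Q\ell(r_i^\tau(x))/(M-1)$. By \eqref{eq:step}, $\sum_{i,x}P_{i,\omega}(x)\E_Q\ell(r_i^\tau(x))\lesssim S_\omega$. Therefore
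\begin{equation}\label{eq:dprime}
\sum_i\E_Q|d_i'|\lesssim e_\omega+\beta S_\omega .
\end{equation}

Let $\psi(t)=\min\{t^2,|t|\}$, which satisfies $\psi(s+t)\lesssim\psi(s)+\psi(t)$. Since $|y_i^\tau(\omega)-1|\le2$,
\[
\big(y_i^\tau(\omega)-1\big)^2\lesssim\psi\big(y_i^\tau(\omega)-1\big)\lesssim\Phi\big(\tilde y_i^\tau(\omega)-1\big)+d_i^2+|d_i'| .
\]
Values that are active at the root have $e_\omega\le1$, and the others have $G_\omega=0$. So \eqref{eq:tilde}, \eqref{eq:d}, \eqref{eq:dprime} and Step 4 give $G\lesssim\beta S+\eta\lesssim\beta I+\beta G+\eta$. As $G$ is finite and $\beta$ is small,
\begin{equation}\label{eq:closed}
G\lesssim\beta I+\eta .
\end{equation}

\paragraph{Step 7: Back to Hellinger Information} Since $\eta\le1/8$, the values active at the root are exactly those with $e_\omega\le1$. They have mass at least $1-\eta\ge7/8$. For such $\omega$, let $F_\omega$ be the event that $\omega$ is not intact at $\tau_\omega$. By Markov's inequality and \eqref{eq:G}, $Q(F_\omega)\lesssim G_\omega$.

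Let $F$ be the event that the active set becomes empty. On $F$, the values $\omega$ for which $F_\omega$ occurs have mass more than $1/8$. So $Q(F)\lesssim G$.

Let $\Pi_\omega$ be the law of the transcript given $W=\omega$, and let $\omega$ be active at the root. Group the leaves according to the node $u=\tau_\omega$. If $u$ is a leaf, it contributes at most $Q(u)(L^u(\omega)-1)^2$ to $d_H^2(\Pi_\omega,Q)$. If $u$ is internal, then $F_\omega$ or $F$ occurs, and the leaves below $u$ contribute at most $Q(u)(1+L^u(\omega))\le4Q(u)$. Thus $d_H^2(\Pi_\omega,Q)\lesssim G_\omega+G$.

The remaining values have mass at most $\eta$. By the triangle inequality and convexity,
\[
\J(\Pi;W)\le4\sum_\omega p(\omega)\,d_H^2(\Pi_\omega,Q)\lesssim G+\eta .
\]
Together with \eqref{eq:closed}, this proves \eqref{eq:goal}. \qed

\section{Remaining Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
Condition on $h$ and write $p=\q_h$. Let $y=\Pr[\pi|\omega]/\Pr[\pi]$, so that $y\le1/p(\omega)$. Under the product of the marginals, $\mi(\Pi;W)=\E\ell(y)$ and $\J(\Pi;W)=\E(\sqrt y-1)^2$. A value $\omega$ contributes at most $p(\omega)\log(1/p(\omega))\le\sqrt{p(\omega)}$ to $\mi(\Pi;W)$. By Appendix~\ref{app:basic}, for every $\delta\in(0,1]$,
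\begin{equation}\label{eq:convert}
\mi(\Pi;W)\le C\log(e/\delta)\,\J(\Pi;W)+\sum_{\omega:\,p(\omega)<\delta}\sqrt{p(\omega)} .
\end{equation}

For the first claim, put $\lambda=\log(k/\epsilon)\ge\log4$. Since $\mi(\Pi;W)\le\mi(\Pi;\X)$, we may assume that $\beta\lambda$ is below a small universal constant. Take $\delta=(\epsilon/k)^4$, so that the sum in \eqref{eq:convert} is at most $\epsilon/2$. By Theorem~\ref{thm:main}, the other term is $\lesssim\beta\lambda\,\mi(\Pi;\X)+\lambda ke^{-1/(32\beta)}$. Here $\lambda ke^{-1/(32\beta)}=\epsilon\lambda e^{\lambda-1/(32\beta)}$, which contributes at most $\epsilon/2$ when $\beta\lambda$ is small enough.

For the second claim, take $\delta=q_{\min}$. If $q_{\min}\ge e^{-1/(32\beta)}$, the minimum in Theorem~\ref{thm:main} is zero. Otherwise $\beta\log(e/q_{\min})\ge1/32$, and the claim follows from $\mi(\Pi;W)\le\mi(\Pi;\X)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tight}]
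Each signal is a bit, so the only nontrivial deterministic message is the signal itself. Its mean $y$ given $W$ is $0$ or $a$, and its overall mean is $\alpha\in[a/2,a]$. Hence
\[
\mi(X_i;W)=\E\ell_\alpha(y)+\E\ell_{1-\alpha}(1-y)\le\alpha\log2+\frac{a\alpha}{1-\alpha}\le2\alpha\le\beta\alpha\log\frac1\alpha\le\beta\,\en(X_i).
\]
Poll fresh agents, cycling through the types, until an alarm is reported or no agents remain. With an unlimited supply of agents, the index of the first alarm would have mean at most $m/a$, and so entropy at most $1+\log(m/a)$. The transcript is a function of this index. So $c(\Pi)\le\log m+3/\beta$.

If $V=0$ and an alarm is reported, its type is $Y$. For large $N$ this happens with probability at least $1/3$. Fano's inequality gives $v(\Pi)\ge\frac13\log m-\log2\ge\frac16\log m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:greedy}]
Run $\Pi$ after $\Gamma$. Then $v(\Pi)\le v(\Gamma)+\mi(\Pi;W|\Gamma)$. Also $\mi(\Pi;\X|\Gamma)\le c(\Pi)$, because $\Gamma$ is a function of $\X$. Applying Theorem~\ref{thm:global} at each final history and averaging proves the first claim.

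For a descending protocol, let $v_m$ and $c_m$ be the accuracy and cost after the phase with price $2^m\beta$. The empty history is an equilibrium at every price at least $1$, so we set $v_m=c_m=0$ for $m\ge m_0$. As in \eqref{eq:budget}, $2^m\beta(c_m-c_{m+1})\le v_m-v_{m+1}$. Therefore
\[
v_0-\beta c_0\ge\sum_{m\ge0}(1-2^{-m})(v_m-v_{m+1})=\sum_{m\ge1}2^{-m}v_m .
\]
By the first claim, $v_m\ge v(\Pi)-C\log(2k/\epsilon)\,2^m\beta c(\Pi)-\epsilon/2$. Use this for $m\le N=\lceil\log_2(2(\log k)/\epsilon)\rceil$, and use $v_m\ge0$ for larger $m$. Since $2^{-N}v(\Pi)\le\epsilon/2$, the sum is at least $v(\Pi)-CN\log(2k/\epsilon)\,\beta c(\Pi)-\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:any}]
Take $W$, $Z$, $\Pi_0$ and a second run $\Pi$ to be independent given $\X$. Put $W^*=(Z,\Pi_0)$. Then $\mi(\X;W^*)\le\kappa$, so \eqref{eq:budget}, applied to the target $W^*$, gives $c(\Gamma)\le\kappa/\beta=C\kappa^2/\epsilon^4$.

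Apply Theorem~\ref{thm:main} with target $W^*$ at each final history $h$ of $\Gamma$. Since $\Gamma$ is a function of $\X$,
\[
\E_h\,\J(\Pi;\Pi_0|h)\le\E_h\,\J(\Pi;W^*|h)\lesssim\beta\big(\mi(\Pi;\X|\Gamma)+\mi(\X;W^*|\Gamma)\big)\le2\beta\kappa .
\]
For $C$ large enough, the left side is at most $\epsilon^4$.

Fix an optimal rule for guessing $W$ from $\Pi$. Let $g(\mathbf x)\in\mathbb R^\Omega$ be the law of its guess on stimulus $\mathbf x$, and let $g_h=\E[g(\X)|h]$. Given $h$, the two runs make the same guess with probability $\E[\|g(\X)\|_2^2|h]$. If they were independent given $h$, this probability would be $\|g_h\|_2^2$. The difference is at most a total variation distance, so
\[
\E\big[\|g(\X)-g_h\|_2^2\,\big|\,h\big]\le\sqrt{\J(\Pi;\Pi_0|h)} .
\]
By Jensen's inequality, $\E\|g(\X)-g_\Gamma\|_2\le\epsilon$. Let $\q_{\X}$ be the law of $W$ given $\X$, so that $\|\q_\X\|_2\le1$. Guessing according to $g_\Gamma$ succeeds with probability
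\[
\E\langle g_\Gamma,\q_\X\rangle\ge\E\langle g(\X),\q_\X\rangle-\epsilon=\suc(\Pi)-\epsilon .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:compress}]
We use the standard balancing of protocol trees. Write $\Gamma$ as a binary tree, and let $B=c(\Gamma)$ be the entropy of its leaf. Call a leaf a candidate if its probability is at least $e^{-B/\epsilon}$. There are at most $e^{B/\epsilon}$ candidates. By Markov's inequality they have total mass at least $1-\epsilon$.

While at least two candidates remain, some node has between one third and two thirds of them below it. The agents test whether $\X$ lies in that node's hyperrectangle, using one bit each, and discard the inconsistent candidates. After $O(B/\epsilon)$ tests, one candidate remains. It is the true leaf whenever the true leaf is a candidate.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:stat}]
On the compact set $\mathcal K=\{p:\max_\omega p(\omega)\le3/4\}$, the function $\beta(p)$ is positive and lower semicontinuous. So $\beta^*>0$.

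\emph{Lower bound.} Let $\max_\omega p(\omega)\le1/2$ and $\suc(\Pi)\ge3/4$. A guess independent of $W$ succeeds with probability at most $1/2$, so $\J(\Pi;W)\ge1/16$. The empty history is a $\beta(p)$-equilibrium, and Theorem~\ref{thm:main} gives $c(\Pi)+\log k\gtrsim1/\beta(p)$. Hence $\mathrm{Cost}+\log k\gtrsim1/\beta^*$. Under the uniform prior, $c(\Pi)\ge v(\Pi)$ is at least the KL divergence of Bernoulli$(3/4)$ from Bernoulli$(1/k)$. So $\mathrm{Cost}\gtrsim\log k$, and the lower bound follows.

\emph{Upper bound.} For each $p\in\mathcal K$ there is a prior $p'$ with $\max_\omega p'(\omega)\le1/2$ and $p/2\le p'\le2p$. Indeed, if the largest entry of $p$ exceeds $1/2$, lower it to $1/2$ and rescale the rest. Both $\mi(f(X);W)$ and $\en(f(X))$ are nonnegative and concave in the prior, so each changes by at most a factor $2$. Hence $\beta(p)\ge\beta^*/4$ on $\mathcal K$. By compactness, there is $\gamma>0$ such that every $p\in\mathcal K$ has a message with
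\[
\mi(f(X);W)\ge\max\{\gamma,\ \tfrac18\beta^*\en(f(X))\}.
\]
Let a fresh agent write such a message as long as the posterior lies in $\mathcal K$. The total accuracy is at most $\log k$. So the expected number of messages is finite, and the cost is at most $8(\log k)/\beta^*$. The final guess succeeds with probability strictly above $3/4$, and this remains true when the process is cut off after sufficiently many agents.
\end{proof}

\end{document}
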